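\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\e}{\epsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Overlapping SVM via Bilinear Optimization:\\
Tight Bounds for Nonconvex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the two reduced convex hulls of $\nu$-SVM overlap, the convex program returns the zero
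vector. The classifier must then be normalized, and training becomes nonconvex. We determine how
well this problem can be approximated when the normalization is an arbitrary polyhedral norm on
$d$ of the features. Our main result is that, under the randomized Exponential Time Hypothesis,
no polynomial-time algorithm has ratio $o((d/\log d)^{2/3})$. On the other side, the standard
semidefinite relaxation gives ratio $O(d^{2/3}\log^{1/3}N)$ on inputs of size $N$. The same two
bounds hold for maximizing an indefinite quadratic function of rank $d$ over a polytope. This
settles the approximability of nonconvex quadratic programming, as a function of the rank, up to
a factor $O(\log N)$. The published lower bounds that we know of are subpolynomial.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) classifies points by a hyperplane. In $\nu$-SVM~\cite{SSWB}, each
class is replaced by its \emph{reduced convex hull}, the set of convex combinations in which no
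point has weight above $\nu$. The hyperplane separates the two hulls with the largest
margin~\cite{BB,CB}. A reduced hull can have exponentially many vertices, but it is the projection
of a polytope with few facets. Jin, Huang and Li~\cite{JHL} used this implicit representation to
write $\nu$-SVM as a saddle point problem and to approximate it in nearly linear time.

Their method needs the two hulls to be disjoint. They point out that otherwise the distance is
zero and the computed direction is unstable, and their experiments show that this happens on
standard data sets~\cite[Appendix D]{JHL}. The usual remedy is the extended
$\nu$-SVM~\cite{PWHS,BTL}, which fixes the norm of the weight vector and lets the margin be
negative. It computes the \emph{penetration depth}, the length of the shortest translation that
pulls the hulls apart. We study this model with two standard options. The norm may be
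polyhedral~\cite{Man}, and some features may be left out of it, as the offset always
is~\cite{SFS}. What can an algorithm achieve from the implicit representation in this regime?

The max--min problem of the disjoint case now becomes a max--max problem: maximize $\ip{x}{y}$
over two implicitly represented symmetric polytopes in $\R^d$. The same problem is the core of
nonconvex quadratic programming with an objective of rank $d$. A barycentric spanner~\cite{AK} of
one polytope gives ratio $O(d)$. We know of no published ratio that is better by a power of $d$,
and of no published lower bound that is a power of $d$.

\subsection{Our Contributions}

We show that the right exponent is $2/3$. Throughout, $N$ is the bit length of the input.

\begin{enumerate}
\item \topic{Overlapping $\nu$-SVM} The problem is equivalent to bilinear optimization over
polytopes (Lemmas~\ref{lm:to} and~\ref{lm:from}). A short analysis of the standard relaxation
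gives ratio $O(d^{2/3}\log^{1/3}N)$ in randomized polynomial time (Theorem~\ref{thm:upper}).

\item \topic{Lower Bound} Our main result is that ratio $o((d/\log d)^{2/3})$ is impossible in
polynomial time under the randomized Exponential Time Hypothesis (Theorem~\ref{thm:lower}). The
reduction starts from 3-SAT and uses no PCP theorem. Its main ingredient is an indefinite form
that gives a complete solution a large value, while its positive and negative parts cancel on
every partial solution that a small linear program is unable to exclude.

\item \topic{Nonconvex Quadratic Programming} Both bounds hold for maximizing a quadratic function
of rank $d$ under linear constraints, with the error measured relative to the range of the
objective, as is standard~\cite{Vav,BR}.
\end{enumerate}

The hard instances have polynomially more than $d$ variables. In the SVM they use features outside
the norm, and the norm is part of the input. We do not determine the exponent as a function of the
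total number of variables, or for any one fixed norm.

\subsection{Other Related Work}

See~\cite{KOS} for recent algorithms in the separable case. Bern and Eppstein~\cite{BE} compute the
value of $\nu$ at which the reduced hulls touch. Beyond that value, \cite{PWHS,BTL} give local
search methods. For the Euclidean norm, Brieden et al.~\cite{BGKKLS} approximate the radii of a
convex body within $O(\sqrt{d/\log d})$, which is optimal when the body is given by an oracle.

For quadratic programming, inscribed ellipsoids give ratios quadratic in the size of the
program~\cite{FLY}. There are approximation schemes whose time is exponential in the number of
eigenvalues of the wrong sign~\cite{Vav,DP}. A homogeneous form can be approximated within
$O(\log N)$ over an intersection of centered slabs~\cite{NRT}. That result does not cover a
symmetric polytope given as the projection of a nonsymmetric one. Bellare and Rogaway~\cite{BR} and
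Feige and Lov\'asz~\cite{FL} exclude ratio $2^{\log^{\delta}N}$ for some $\delta>0$, unless NP has
quasipolynomial-time algorithms. Related norm maximization problems are studied
in~\cite{BLN,Bha,HT}.

We use several known ideas. The relaxation is from~\cite{ST,Ans}. Rounding by conditioning and by
sampling with given second moments is standard~\cite{NRT,BKS}. Restricting a bivariate polynomial
to rows and columns comes from low-degree testing~\cite{PS}, and Lin~\cite{Lin} encodes a few long
blocks by all their linear combinations. We also use Balas's formulation of a union of
polytopes~\cite{Bal} and the matrix deviation inequality~\cite{LMPV}.

\section{Formulate Overlapping SVM as Bilinear Optimization}
\label{sec:form}

An \emph{LP description} of a nonempty polytope $K\subset\R^d$ is a rational system with
$K=\{Bz: Az\le b\}$. Every vertex of $K$ has a preimage of polynomial bit length, so we may assume
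that $\{z:Az\le b\}$ is bounded. We write $h_K(c)=\max_{x\in K}\ip{c}{x}$, and $\|\cdot\|$ for the
Euclidean norm. Randomized algorithms must succeed with probability at least $2/3$.

\begin{definition}[Overlapping $\nu$-SVM]
The input has points $(x_i,x_i')\in\R^d\times\R^m$ with labels $y_i\in\{\pm1\}$, where $m\ge0$, and
a number $\nu\in(0,1]$. Each class has at least $1/\nu$ points. It also has an LP description of a
full-dimensional polytope $L=-L\subset\R^d$, which defines the norm $\|w\|_L=h_L(w)$. The problem is
\begin{equation}
\label{eq:svm}
\begin{array}{cl}
\min\limits_{w,w',b,\rho,\delta} & -2\rho+\nu\sum_i\delta_i\\
\text{s.t.} & y_i(w\tp x_i+{w'}\tp x_i'-b)\ge\rho-\delta_i,\quad \delta_i\ge0\quad\forall i,
\qquad \|w\|_L=1.
\end{array}
\end{equation}
For $w\in\R^d$, let $\phi(w)$ be the infimum over the other variables, without the last constraint.
We assume that the instance is \emph{overlapping}: $\phi(w)>0$ for all $w\ne0$. Let $\Delta>0$ be
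the optimal value. An $\alpha$-approximation is a $w$ with $\|w\|_L=1$ and $\phi(w)\le\alpha\Delta$.
\end{definition}

If $R_+$ and $R_-$ are the reduced hulls of the two classes, linear programming duality gives
\begin{equation}
\label{eq:phi}
\phi(w)=\inf_{w'}\ \max_{p_+\in R_+,\ p_-\in R_-}\ip{(w,w')}{p_--p_+}.
\end{equation}
For $m=0$, the $\nu$-SVM of~\cite{JHL} minimizes $(\|w\|^2+\phi(w))/2$, so it returns $w=0$ on every
overlapping instance. We relate~\eqref{eq:svm} to two other problems.

\begin{definition}[Bilinear]
Given LP descriptions of polytopes $K=-K$ and $L=-L$ in $\R^d$, let
$\OPT=\max_{x\in K,\,y\in L}\ip{x}{y}$. An $\alpha$-approximation is a pair $(x,y)\in K\times L$ with
$\ip{x}{y}\ge\OPT/\alpha$.
\end{definition}

\begin{definition}[QP]
Given a polytope $P=\{z:Az\le b\}$, maximize $f(z)=z\tp Qz+c\tp z$ over $P$, where $Q$ is symmetric
of rank at most $d$. Let $f_{\max}$ and $f_{\min}$ be the extreme values of $f$ on $P$. An
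$\alpha$-approximation is a point $z\in P$ with $f(z)-f_{\min}\ge(f_{\max}-f_{\min})/\alpha$.
\end{definition}

The following reductions run in polynomial time and preserve $d$. They are proved in
Appendix~\ref{apd:form}.

\begin{lemma}
\label{lm:to}
An $\alpha$-approximation algorithm for Bilinear gives ratio $2\alpha$ for Overlapping $\nu$-SVM and
ratio $8(\alpha+1)$ for QP.
\end{lemma}

\begin{lemma}
\label{lm:from}
Fix any $\nu\in(0,1]$. An $\alpha$-approximation algorithm for Overlapping $\nu$-SVM gives, for
every instance of Bilinear, a number between $\OPT/\alpha$ and $\OPT+1$.
\end{lemma}

\section{Bilinear Optimization Algorithm for SVM}
\label{sec:alg}

Let $P$ be the product of the two polytopes that describe $K$ and $L$. We regard $x$ and $y$ as
linear functions of $z\in P$. Let $s_1(z),s_2(z),\ldots$ be the slacks of the inequalities of $P$,
and let $s_0=1$. The target ratio is $\alpha=C_0(d^2\log N)^{1/3}$ for a large absolute constant
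$C_0$.

\topic{Relaxation} The variable is a linear functional $\pE$ on the polynomials of degree at most
two in $z$. Put $T=\pE[xy\tp]$, and let $\Omega$ be the $2d\times2d$ matrix with diagonal blocks
$\pE[xx\tp]$, $\pE[yy\tp]$ and off-diagonal blocks $T$, $T\tp$. The relaxation is
\begin{equation}
\label{eq:relax}
\max\ \tr T\qquad\text{s.t.}\qquad \pE[1]=1,\qquad \pE[s_is_j]\ge0\quad\forall i,j\ge0,\qquad
\Omega\succeq0 .
\end{equation}
Evaluation at an optimal point is feasible, so the value is at least $\OPT$. For any
$\e=2^{-\mathrm{poly}(N)}$ we can compute a rational $\pE$ that satisfies the linear constraints
exactly and has $\tr T\ge\OPT-\e$, together with rational matrices $U,V$ with $d$ rows such that
\begin{equation}
\label{eq:factor}
\Omega+\e I=\begin{pmatrix}U\\V\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}\tp .
\end{equation}
Appendix~\ref{apd:alg} gives the details and the choice of $\e$.

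\topic{Rounding} Let $J=\{i:\pE[s_i]>0\}$. For $i\in J$, define the conditional means
$x^i=\pE[s_ix]/\pE[s_i]$ and $y^i=\pE[s_iy]/\pE[s_i]$. For $g\in\R^d$, let
\[
t(g)=\max_{i\in J}|\ip{g}{y^i}|,\qquad t'(g)=\max_{i\in J}|\ip{g}{x^i}|.
\]

\begin{lemma}
\label{lm:round}
For all $i\in J$ and $g\in\R^d$:
\begin{enumerate}
\item[(a)] $x^i\in K$ and $y^i\in L$;
\item[(b)] $\pE[\ip{g}{x}^2]\le h_K(g)^2$ and $\pE[\ip{g}{y}^2]\le h_L(g)^2$;
\item[(c)] $Tg\in t(g)K$ and $T\tp g\in t'(g)L$.
\end{enumerate}
\end{lemma}

A \emph{best response} to a point of one polytope is a point of the other that maximizes the inner
product. It is found by linear programming. If no conditional mean has a good response, then part
(b) makes $t$ small on random vectors with covariance $UU\tp$. Part (c) turns these vectors into
long feasible points. Algorithm~\ref{alg} tries both kinds of point.

\begin{algorithm}[h]
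\caption{Rounding for Bilinear}
\label{alg}
\begin{algorithmic}[1]
\STATE Solve~\eqref{eq:relax} and compute the factorization~\eqref{eq:factor}.
\STATE For each $i\in J$, pair $x^i$ with a best response, and pair $y^i$ with a best response.
\FOR{$\lceil\alpha^2\rceil$ independent trials}
\STATE Draw a uniform $\pm1$ vector $\sigma$ and let $g=U\sigma$.
\STATE If $t(g)>0$, pair $Tg/t(g)$ with a best response.
\ENDFOR
\STATE Return the best pair found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg} is a polynomial-time $O(d^{2/3}\log^{1/3}N)$-approximation for Bilinear. By
Lemma~\ref{lm:to}, the same ratio is achievable for Overlapping $\nu$-SVM and for QP.
\end{theorem}

Lemma~\ref{lm:round} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{apd:alg}.

\section{Lower Bound}
\label{sec:lower}

The randomized Exponential Time Hypothesis (rETH)~\cite{IP} says that for some $\delta>0$, no
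randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. Calabro et
al.~\cite{CIKP} show that this implies the same statement, with another $\delta>0$, for formulas
promised to have at most one satisfying assignment. We reduce from such a formula.

Fix an integer $D\ge2$ and let $n$ be large. The notation $O_D$ hides factors that depend only on
$D$. Let $k$ be the least power of $4$ with $k^{6D}\ge2^{\lceil n/D^2\rceil}$. Let $q$ be a prime in
$[k^6,2k^6]$ and let $\F=\F_q$. Then $q^{D^2}=O_D(2^{n/D})$. We will build an instance of size
$q^{O(D^2)}$ with rank about $k^3$ and a gap of about $k^2$. The three lemmas of this section are
proved in Appendix~\ref{apd:lower}.

\topic{Encoding} Split the variables into $D^2$ groups of size at most $\lceil n/D^2\rceil$, and
code the assignments of each group injectively by vectors in $\F^D$. An assignment becomes a
polynomial
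\[
W(X,Y)=\sum_{0\le i,j<D}W_{ij}X^iY^j,\qquad W_{ij}\in\F^D .
\]
Call $W$ \emph{legal} if it codes a satisfying assignment. This is a conjunction of conditions, each
on at most three coefficients. For a \emph{query} $\psi\in\F^{D\times D}$, write
$W[\psi]=\sum\psi_{ij}W_{ij}$. Each coefficient is the answer to a query. The value of $W$ at
$p=(a,b)$ is the answer to $\psi_p=(a^ib^j)_{ij}$.

Draw $a_1,\ldots,a_k,b_1,\ldots,b_k\in\F$ independently and uniformly. The \emph{points} are the
$k^2$ pairs $(a_i,b_j)$. The \emph{lines} are the $k$ rows and $k$ columns of this grid. A label of
a point is a vector $v\in\F^D$. A label of a line $e$ is a univariate polynomial $\tau$ of degree
less than $D$ with coefficients in $\F^D$. It gives a label $\tau(p)$ to each $p\in e$. By
restriction, $W$ labels every point and every line.

\begin{lemma}
\label{lm:grid}
With probability $1-o(1)$, the $2k$ chosen elements are distinct, and for every proper subspace
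$S\subset\F^{D\times D}$ the points $p$ with $\psi_p\in S$ can be covered by $6D^2$ lines.
\end{lemma}

From now on we assume this event.

\topic{Linear Program} Let $\Lambda$ be the following polytope. An element $\mu$ consists of a
distribution $\mu_\psi$ on $\F^D$ for each query $\psi$, and a distribution $\mu_e$ on labels for
each line $e$. We write $\mu_p$ for $\mu_{\psi_p}$. The constraints are:
\begin{enumerate}
\item[(C1)] If $p\in e$ and $\tau\sim\mu_e$, then $\tau(p)\sim\mu_p$.
\item[(C2)] $\mu_0(0)=1$, and $\mu_{\psi+a\psi'}(v+av')\ge\mu_\psi(v)+\mu_{\psi'}(v')-1$ for all
queries $\psi,\psi'$, all $v,v'\in\F^D$ and all $a\in\F$.
\item[(C3)] If $\psi_1,\ldots,\psi_j$ ask for $j\le3$ distinct coefficients, and the answers
$v_1,\ldots,v_j$ violate a legality condition, then $\sum_{i\le j}\mu_{\psi_i}(v_i)\le j-1$.
\end{enumerate}
These constraints have force only when some probabilities are close to one. To reach that
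situation, we branch on a short sketch of $W$. For $H\in\F^D$ and $s\in\F^{D\times D}$, let
\[
\Lambda_{H,s}=\{\mu\in\Lambda:\ \mu_\psi(v)=0\text{ whenever }H\cdot v\ne s\cdot\psi\},\qquad
\calP=\bigcap_{H}\conv\Big(\bigcup_s\Lambda_{H,s}\Big).
\]
To describe $\calP$, take a scaled copy of the variables for each pair $(H,s)$, as in~\cite{Bal}.
This LP description has size $q^{O(D^2)}$, with an absolute constant in the exponent. If $W$ is
legal, the point masses given by $W$ form an element $\mu^W\in\calP$, because for each $H$ we can
take $s_{ij}=H\cdot W_{ij}$.

\topic{Quadratic Form} To $\mu$ we associate the real vector $x=x(\mu)$ with coordinates
\[
x_{e,\tau}=\sqrt k\,\mu_e(\tau)\quad\text{for lines }e,\qquad
x_{p,v}=\mu_p(v)\quad\text{for points }p .
\]
For any vector with these coordinates, write $x=x^++x^-$, where $x^+$ is its part on the lines and
$x^-$ is its part on the points. Define
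\[
[x,\bar x]=\ip{x^+}{\bar x^+}-\ip{x^-}{\bar x^-}.
\]
Thus two labelings score $k$ for each line on which they agree, and $-1$ for each point on which
they agree. Let $u=x(\mu^W)$ if there is a legal $W$, and let $u=0$ otherwise. In the first case
\begin{equation}
\label{eq:u}
[u,u]=2k^2-k^2=k^2,\qquad \|u\|^2=3k^2 .
\end{equation}
Let $\calC$ be the set of the following vectors, which describe one labeled point or one labeled
line:
\[
c_{p,v}=\mathbf 1_{p,v},\qquad
c_{e,\tau}=\sqrt k\,\mathbf 1_{e,\tau}+\sum_{p\in e}\mathbf 1_{p,\tau(p)} .
\]
Agreement on a whole line scores $k-k=0$. Two different labels of a line agree on fewer than $D$
points, and two different lines share at most one point. Hence
\begin{equation}
\label{eq:cancel}
|[u,c]|\le D\quad\text{and}\quad|[c,c']|\le D\qquad\text{for all }c,c'\in\calC .
\end{equation}
So a correct line is a $1/k$ fraction of the grid, but it earns none of the value $k^2$. The next
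lemma says that, apart from $u$, the linear program can concentrate only on combinations of such
pieces with bounded total weight.

\begin{lemma}
\label{lm:decomp}
For every $\mu\in\calP$ we can write $x(\mu)=\lambda u+y+r$, where $0\le\lambda\le1$,
$y\in O_D(1)\cdot\conv(\calC\cup-\calC)$ and $\|r\|\le1$.
\end{lemma}

\topic{Reducing the Rank} Let $d_0=k^3\lceil\log k\rceil$ and $d=2d_0$. Let $G$ be a matrix of
independent uniform signs with $d_0$ rows, and define
\[
[x,\bar x]_G=\frac{\ip{Gx^+}{G\bar x^+}-\ip{Gx^-}{G\bar x^-}}{d_0},\qquad
|x|_G^2=\frac{\|Gx^+\|^2+\|Gx^-\|^2}{d_0}.
\]
The new form has rank at most $d$, and $|[x,\bar x]_G|\le|x|_G\,|\bar x|_G$. This many rows suffice
because of (C1): the $k^2$ points are controlled by only $k$ row labels.

\begin{lemma}
\label{lm:proj}
There is a constant $C=C(D)$ such that, with probability at least $0.98$ over $G$:
\begin{enumerate}
\item[(a)] $|[u,c]_G|\le C$ and $|[c,c']_G|\le C$ for all $c,c'\in\calC$;
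\item[(b)] if the formula is satisfiable, then $[u,u]_G\ge k^2/2$ and $|u|_G\le2k$;
\item[(c)] $|r|_G\le C$ for every remainder $r$ in Lemma~\ref{lm:decomp}.
\end{enumerate}
\end{lemma}

After the projection, a remainder could still be correlated with a vector of $\calC$. We prevent
this by adding the inequalities that $u$ is known to satisfy. The final instance is
\begin{equation}
\label{eq:final}
\calQ=\{\mu\in\calP:\ |[x(\mu),c]_G|\le C\ \ \forall c\in\calC\},\qquad f(\mu)=[x(\mu),x(\mu)]_G .
\end{equation}

\begin{theorem}
\label{thm:lower}
Assume rETH. No randomized polynomial-time algorithm has ratio $o((d/\log d)^{2/3})$ for QP, for
Bilinear, or for Overlapping $\nu$-SVM with any fixed $\nu$. The same holds for ratio
$d^{2/3-\e}(\log N)^{O(1)}$ with any fixed $\e>0$.
\end{theorem}

\begin{proof}
The instance~\eqref{eq:final} is built in time $q^{O(D^2)}=2^{O(n/D)}$, with absolute constants in
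the exponents. We have $(d/\log d)^{2/3}=\Theta(k^2)$ and $\log N=O_D(\log k)$. So either kind of
ratio is $\alpha=o(k^2)$ on these instances. Assume the events of Lemmas~\ref{lm:grid}
and~\ref{lm:proj}. If the formula is satisfiable, then $\mu^W\in\calQ$ by Lemma~\ref{lm:proj}(a).
Hence we may reject the formula when $\calQ$ is empty.

Take $\mu,\bar\mu\in\calQ$, and decompose their vectors by Lemma~\ref{lm:decomp} as
$x=\lambda u+y+r$ and $\bar x=\bar\lambda u+\bar y+\bar r$. By bilinearity,
\[
[x,\bar x]_G=[x-y,\bar x-\bar y]_G+[x,\bar y]_G+[y,\bar x]_G-[y,\bar y]_G .
\]
The two middle terms are $O_D(1)$ by the definition of $\calQ$. The last is $O_D(1)$ by
Lemma~\ref{lm:proj}(a). Therefore
\begin{equation}
\label{eq:main}
[x,\bar x]_G=[\lambda u+r,\ \bar\lambda u+\bar r]_G\pm O_D(1).
\end{equation}

If the formula is unsatisfiable, then $u=0$, and Lemma~\ref{lm:proj}(c) gives
$|[x,\bar x]_G|=O_D(1)$ for all $\mu,\bar\mu\in\calQ$. If it is satisfiable, then
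$f_{\max}\ge[u,u]_G\ge k^2/2$. In that case we also have
\[
[\lambda u+r,\lambda u+r]_G\ge\tfrac12(\lambda k)^2-4C\lambda k-C^2\ge-9C^2 ,
\]
so $f_{\min}\ge-O_D(1)$ by~\eqref{eq:main}.

\emph{QP.} Regard $f$ as a function of the variables in the LP description of $\calQ$. Its rank is
at most $d$. For a satisfiable formula, an $\alpha$-approximation has value at least
\[
\frac1\alpha f_{\max}+\Big(1-\frac1\alpha\Big)f_{\min}\ge\frac{k^2}{2\alpha}-O_D(1),
\]
which tends to infinity. For an unsatisfiable formula, every point has value $O_D(1)$.

\emph{Bilinear.} Let $K$ be the convex hull of the vectors $\pm(Gx^+,Gx^-)$, and let $L$ be the
convex hull of the vectors $\pm(Gx^+,-Gx^-)/d_0$, where $x=x(\mu)$ and $\mu\in\calQ$. Both lie in
$\R^d$ and have LP descriptions of size $q^{O(D^2)}$. Here $\OPT=\max|[x,\bar x]_G|$, which is at
least $k^2/2$ for a satisfiable formula and $O_D(1)$ otherwise. An $\alpha$-approximation separates
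the two cases. By Lemma~\ref{lm:from}, so does an $\alpha$-approximation for Overlapping $\nu$-SVM.

In each case we decide the formula in time $2^{O(n/D)}$, where the constant depends on the assumed
algorithm but not on $D$. The answer is correct with probability at least $0.6$, which repetition
raises to $2/3$. Taking $D$ large contradicts rETH.
\end{proof}

\appendix

\section{Missing Proofs}

\subsection{Proofs for Section~\ref{sec:form}}
\label{apd:form}

\begin{proof}[Proof of Lemma~\ref{lm:to}]
\emph{SVM.} The set $K_0=\{w:\phi(w)\le1\}$ is a polytope that contains $0$, and~\eqref{eq:svm}
gives an LP description of it. By homogeneity, $\max_{w\in K_0}\|w\|_L=1/\Delta$. Run the algorithm
on $K=K_0-K_0$ and $L$. It finds $w_1,w_2\in K_0$ with $\|w_1-w_2\|_L\ge1/(\alpha\Delta)$. One of
them has norm at least $1/(2\alpha\Delta)$, and after normalization it has $\phi\le2\alpha\Delta$.

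\emph{QP.} Factor $Q=B\tp B'$ with rational matrices that have $d$ rows. Run the algorithm on
$K=B(P-P)$ and $L=B'(P-P)$. This gives $z_1,\ldots,z_4\in P$ with
$(z_1-z_2)\tp Q(z_3-z_4)\ge\OPT/\alpha$. Fix $z_0\in P$ and let
$\ell(z)=\ip{\nabla f(z_0)}{z-z_0}$. By linear programming, find $z_5\in P$ that maximizes $|\ell|$.
With $z_{ij}=(z_i+z_j)/2$, we have
\begin{align*}
f(z_{13})-f(z_{14})-f(z_{23})+f(z_{24})&=\tfrac12(z_1-z_2)\tp Q(z_3-z_4),\\
4f(z_{05})-f(z_5)-3f(z_0)&=\ell(z_5).
\end{align*}
Let $\beta$ be the difference between the largest and smallest of these seven values of $f$. Then
$\OPT\le4\alpha\beta$ and $|\ell(z_5)|\le4\beta$. Every $z\in P$ satisfies
$|f(z)-f(z_0)|\le|\ell(z_5)|+\OPT$, so $f_{\max}-f_{\min}\le8(\alpha+1)\beta$. The best of the seven
points has $f-f_{\min}\ge\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:from}]
Add a centered cube of side $2^{-\mathrm{poly}(N)}$ to $K$ and to $L$. Both become full-dimensional,
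and the new optimum $\OPT'$ lies in $[\OPT,\OPT+1]$.

Let $K=\{Bz:z\in P\}$. By symmetry, $K$ is the image of $P\times P$ under $(z,z')\mapsto B(z-z')/2$.
Move the origin to $(z_0,z_0)$, where $z_0$ is in the relative interior of $P$. On the span of
$P\times P$, the map is now linear and onto $\R^d$. Choose rational coordinates $(w,w')$ on this
span in which the map is $(w,w')\mapsto w$. Since the origin is interior, $P\times P$ takes the form
$\{(w,w'):\ip{p_i}{(w,w')}\le1\ \forall i\}$.

Take $\lceil1/\nu\rceil$ copies of each $p_i$ with label $-1$, and $\lceil1/\nu\rceil$ copies of the
origin with label $+1$. Then $R_-=\conv\{p_i\}$ and $R_+=\{0\}$. By~\eqref{eq:phi}, $\phi$ is the
norm with unit ball $K$. So the instance is overlapping and $\Delta=1/\OPT'$. For an
$\alpha$-approximation $w$, the number $1/\phi(w)$ lies in $[\OPT'/\alpha,\OPT']$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:alg}}
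\label{apd:alg}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
By Farkas's lemma, an affine function that is nonnegative on $P$ is a nonnegative combination of the$s_j$. Hence $\pE[\omega\omega']\ge0$ for any two such functions. Taking $h_K(g)\pm\ip{g}{x}$, and
likewise for $L$, proves (b). Since $P$ is bounded, it also follows that $\pE[s_j\omega]=0$ for every
affine $\omega$ and every $j\notin J$.

Suppose that $\omega$ is affine and $\pE[\omega s_j]\ge0$ for all $j\ge0$. These inequalities say
that $\pE[\omega]\ge0$ and that $\pE[\omega z]$ satisfies the constraints of $P$ with right-hand
sides multiplied by $\pE[\omega]$. As $P$ is bounded, $\pE[\omega z]\in\pE[\omega]P$. The choice
$\omega=s_i$ proves (a). The functions $\omega_\pm=t(g)\pm\ip{g}{y}$ also qualify, by the definition
of $t(g)$. Since $K=-K$,
\[
Tg=\tfrac12\big(\pE[\omega_+x]-\pE[\omega_-x]\big)
\in\tfrac12\big(\pE[\omega_+]+\pE[\omega_-]\big)K=t(g)K .
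\]
The other half of (c) is symmetric.
\end{proof}

\topic{Numerical Precision} If $\OPT=0$, every pair is optimal. Otherwise
$\OPT\ge2^{-\mathrm{poly}(N)}$. So we can fix $\e=2^{-\mathrm{poly}(N)}\le1$ such that $\e\le\OPT/2$
and $\e\|v\|^2\le(\OPT/\alpha)^2$ for all $v\in K\cup L$. The linear constraints
of~\eqref{eq:relax} define a rational polytope, on which $|\tr T|\le R$ for some
$R=2^{\mathrm{poly}(N)}$. Over this polytope, maximize the concave function
\[
\tr T-\frac{R+1}{\e}\max\{0,-\lambda_{\min}(\Omega)\}
\]
to additive error $\e$, by the ellipsoid method in its affine hull~\cite{GLS}. The maximum is at
least $\OPT$, so the result has $\tr T\ge\OPT-\e$ and $\Omega+\e I\succeq0$. To
obtain~\eqref{eq:factor}, take a rational $LDL\tp$ factorization and use binary expansion to write
each pivot as a sum of polynomially many rational squares.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
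All pairs are feasible by Lemma~\ref{lm:round}. Put $\theta=\OPT/\alpha>0$. We may assume that every
pair in Line~2 has value below $\theta$. By Lemma~\ref{lm:round}(b),
\[
\|U\tp y^i\|^2=\pE[\ip{y^i}{x}^2]+\e\|y^i\|^2\le2\theta^2,
\qquad\text{and likewise}\qquad\|V\tp x^i\|^2\le2\theta^2 .
\]

We have $T=UV\tp$. The matrix $M=V\tp U$ has rank at most $d$ and trace $\tr T\ge\OPT/2$. By Weyl's
inequality, the sum $\|\cdot\|_*$ of the singular values of a matrix is at least the sum of the
moduli of its eigenvalues. Together with H\"older's inequality, this gives
\[
\|M^3\|_*\ge\sum_j|\lambda_j(M)|^3\ge\frac{(\tr M)^3}{d^2}\ge\frac{\OPT^3}{8d^2}.
\]

Choose an orthogonal matrix $Z$ with $\tr(Z\tp M^3)=\|M^3\|_*$. Consider one trial, with
$g=U\sigma$, and define $g'=VZ\sigma$ for the analysis only. Then
\[
\Exp\ip{Tg}{T\tp g'}=\Exp[\sigma\tp Z\tp M^3\sigma]=\|M^3\|_* .
\]
Let $\zeta\in[0,\OPT]$ be the value found in the trial, with $\zeta=0$ if $t(g)=0$. By
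Lemma~\ref{lm:round}(c), $\ip{Tg}{T\tp g'}\le\zeta\,t(g)\,t'(g')$. Each of $t(g)$ and $t'(g')$ is the
largest modulus of $\mathrm{poly}(N)$ Rademacher sums of variance at most $2\theta^2$. By Hoeffding's
inequality, their fourth moments are $O(\theta^4\log^2N)$. H\"older's inequality now gives
\[
\frac{\alpha^3\theta^3}{8d^2}\le(\Exp\zeta^2)^{1/2}\cdot O(\theta^2\log N).
\]
If $C_0$ is large enough, then $\Exp\zeta^2\ge4\theta^2$. Since $\zeta\le\alpha\theta$, we get
$\Pr[\zeta\ge\theta]\ge3/\alpha^2$. All trials fail with probability at most $e^{-3}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
\label{apd:lower}

\begin{proof}[Proof of Lemma~\ref{lm:grid}]
Two of the chosen elements coincide with probability $O(k^2/q)$. For a proper subspace $S$, there is
a nonzero scalar polynomial, of degree less than $D$ in each variable, that vanishes at all $p$ with
$\psi_p\in S$. Fix such a polynomial, and fix $3D^2$ positions of the grid in distinct rows and
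distinct columns. The points at these positions are independent, and each is a zero with
probability at most $2D/q$. A union bound over polynomials and positions gives probability at most
\[
q^{D^2}(2Dk^2/q)^{3D^2}\le(2D)^{3D^2}q^{-D^2}=o(1).
\]
Outside this event, take a maximal set of zeros in the grid with no two on a common line. It has
fewer than $3D^2$ elements, and the lines through them cover all the zeros in the grid.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:decomp}]
For each $H$, write $\mu=\sum_s\pi_s\mu^s$ as a convex combination with $\mu^s\in\Lambda_{H,s}$. We
will choose $H$ in the last step. Put $\eta=k^{-2}$.

\topic{Step 1 (what a branch determines)} Say that $\psi$ is \emph{pinned} in branch $s$ if
$\mu^s_\psi$ gives mass more than $1-\eta$ to one value. Let $S_s$ be the span of the pinned queries.
Choose a basis of $S_s$ among them, and a polynomial $W^s$ that gives the pinned answers on this
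basis. Applying (C2) once for each basis element, we get
\begin{equation}
\label{eq:pin}
\mu^s_\psi(W^s[\psi])\ge1-D^2\eta\qquad\text{for all }\psi\in S_s .
\end{equation}
Say that a point $p$ is \emph{determined} in $s$ if $\psi_p\in S_s$, and that a line is determined
if all its points are. By interpolation, a line with $D$ determined points is determined. Likewise,
the labels of $D$ points fix the label of their line. By~\eqref{eq:pin} and (C1), $\mu^s$ therefore
gives each determined point or line its label under $W^s$ with probability at least $1-D^3\eta$.

Let $x^s$ be the vector that records these labels. Its entry is $\sqrt k$ at the label under $W^s$
of each determined line, $1$ at that of each determined point, and $0$ elsewhere.

If $S_s$ is the whole space, then $W^s$ is legal. Indeed, a violated condition would contradict
(C3), by~\eqref{eq:pin} and $3D^2\eta<1$. There is at most one legal polynomial, so $x^s=u$.

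Otherwise the determined points are covered by $6D^2$ lines, by Lemma~\ref{lm:grid}. Every
determined line belongs to the cover, since $k>6D^2$. Add up the vectors $c_{e,\tau}$ of the
determined lines, with their labels under $W^s$. This counts at most $9D^4$ crossing points twice.
It misses at most $6D^3$ determined points, since each undetermined line of the cover has fewer than
$D$ of them. We correct both errors with vectors $c_{p,v}$. Thus $x^s$ is a signed sum of $O_D(1)$
vectors of $\calC$.

It follows that $\sum_s\pi_sx^s=\lambda u+y$ with $\lambda$ and $y$ as claimed. Let
$r=x(\mu)-\sum_s\pi_sx^s$.

\topic{Step 2 (splitting the remainder)} For a point or line $o$, let $\xi_o=\sum\pi_s\mu^s_o$, where
the sum is over the branches in which $o$ is not determined. Write $r=r_1+r_2$, where $r_2$ has block
$\xi_p$ at each point $p$ and block $\sqrt k\,\xi_e$ at each line $e$. The vector $r_1$ collects the
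errors in the determined blocks. By Step~1, its blocks have $\ell_1$ norm at most $2D^3\eta$ at
points and $2D^3\eta\sqrt k$ at lines. So $\|r_1\|\le2\sqrt3\,D^3k\eta=O_D(1/k)$.

Next, fix a line $e$ and $D$ of its points $p_1,\ldots,p_D$. If $e$ is not determined, then some
$p_j$ is not determined. Hence $\xi_e\le\sum_j\xi_{e,j}$ coordinatewise, where $\xi_{e,j}$ is the sum
of $\pi_s\mu^s_e$ over the branches in which $p_j$ is not determined. By (C1), merging coordinates of
$\xi_{e,j}$ gives $\xi_{p_j}$. Merging nonnegative coordinates cannot decrease the Euclidean norm, so
$\|\xi_e\|^2\le D\sum_j\|\xi_{p_j}\|^2$. Each point lies on two lines, and therefore
\begin{equation}
\label{eq:r2}
\|r_2\|^2\le(1+2Dk)\sum_p\|\xi_p\|^2 .
\end{equation}

\topic{Step 3 (choosing the sketch)} Let $A_H(v)=\{v'\ne v:H\cdot v'=H\cdot v\}$. Suppose that $p$ is
not determined in $s$ and that $\mu^s_p(v)>0$. Then $\psi_p$ is not pinned, so $\mu_p^s$ has mass at
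least $\eta$ outside $v$. All of this mass lies in $A_H(v)$, because $\mu^s\in\Lambda_{H,s}$. Thus
$\mu^s_p(v)\le\mu^s_p(A_H(v))/\eta$. Summing over these branches gives
$\xi_p(v)\le\mu_p(A_H(v))/\eta$. We also have $\xi_p(v)\le\mu_p(v)$. Hence
\[
\|\xi_p\|^2\le\frac1\eta\sum_{v\ne v'}\mu_p(v)\,\mu_p(v')\,\mathbf 1[H\cdot v=H\cdot v'] .
\]
The distribution $\mu_p$ does not depend on $H$. So the average of the right-hand side over
$H\in\F^D$ is at most $1/(\eta q)\le k^{-4}$. Choose $H$ with $\sum_p\|\xi_p\|^2\le k^{-2}$.
By~\eqref{eq:r2}, $\|r_2\|^2=O_D(1/k)$. Thus $\|r\|\le1$ for large $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:proj}]
We use the matrix deviation inequality~\cite{LMPV}. For a matrix $G$ of independent uniform signs
with $d_0$ rows, and any bounded set $Y$, it states that
\begin{equation}
\label{eq:dev}
\Exp\sup_{z\in Y}\left|\frac{\|Gz\|}{\sqrt{d_0}}-\|z\|\right|
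=O\left(\frac{\gamma(Y)}{\sqrt{d_0}}\right),\qquad \gamma(Y)=\Exp\sup_{z\in Y}|\ip{g}{z}|,
\end{equation}
where $g$ is a standard Gaussian vector. If $Y$ lies in the symmetric convex hull of $M$ vectors of
norm at most $R$, then $\gamma(Y)\le R\sqrt{2\ln(2M)}$. Note that $\log|\calC|=O_D(\log k)$. We
apply~\eqref{eq:dev} to two sets that do not depend on $G$. By Markov's inequality, each resulting
bound holds with probability at least $0.99$, with constants that depend only on $D$.

\emph{Parts (a) and (b).} Normalize the nonzero vectors $z^+$ and $z^-$ for $z\in\calC\cup\{u\}$, and
let $Y_1$ consist of their pairwise sums and differences. Then
$\gamma(Y_1)/\sqrt{d_0}=O_D(k^{-3/2})$. By polarization, for all $z,\bar z\in\calC\cup\{u\}$,
\[
\big|[z,\bar z]_G-[z,\bar z]\big|\le O_D(k^{-3/2})\,\|z\|\,\|\bar z\|,\qquad
|z|_G^2\le\big(1+O_D(k^{-3/2})\big)\|z\|^2 .
\]
We have $\|u\|\le\sqrt3\,k$, and $\|c\|\le\sqrt{2k}$ for $c\in\calC$. So (a) follows
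from~\eqref{eq:cancel}, and (b) from~\eqref{eq:u}.

\emph{Part (c).} Let $Y_0$ be the symmetric convex hull of the vectors $c^+$ and $c^-$ for
$c\in\calC$. These have norm at most $\sqrt k$. For $\mu\in\calP$, constraint (C1) gives
\[
x(\mu)^+=\sum_{\text{lines }e}\ \sum_\tau\mu_e(\tau)\,c^+_{e,\tau},\qquad
x(\mu)^-=\sum_{\text{rows }e}\ \sum_\tau\mu_e(\tau)\,c^-_{e,\tau}.
\]
Hence both parts of $x(\mu)$, and both parts of $u$, lie in $2kY_0$. Both parts of $y$ lie in
$O_D(1)Y_0$. For large $k$, both parts of $r=x(\mu)-\lambda u-y$ therefore lie in $Y_2=5kY_0$.
Finally,
\[
\gamma(Y_2)=O_D\big(k^{3/2}\sqrt{\log k}\big)=O_D(\sqrt{d_0}).
\]
So $\|Gr^\pm\|/\sqrt{d_0}\le\|r^\pm\|+O_D(1)=O_D(1)$ for all remainders simultaneously.
\end{proof}

\end{document}
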